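# A SHORT PROOF OF SPINGARN'S THEOREM ON LEAST-SQUARE SOLUTIONS OF LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spingarn proved that his primal-dual projection method, applied to any finite system of linear inequalities in $R^d$, converges to a least-square solution and approaches the set of such solutions at a linear rate. We give a short, self-contained proof of both assertions. Once a linear drift is subtracted, the iteration near a cluster point is the same method applied to a homogeneous system. This gives convergence and identifies the limit, and the rate comes from a maximum over a compact set of unit vectors. No error bound or general convergence theorem is used.

**Key Words:** linear inequalities, least squares, partial inverse, Douglas–Rachford method, linear convergence.

## Introduction

Consider the possibly inconsistent inequalities

$$\langle x,u_i\rangle\le b_i,\qquad i=1,\dots,n, \tag{0.1}$$

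with $0\ne u_i\in R^d$ and $b_i\in R$. Write $C_i$ for the $i$th half-space. A *least-square solution* is a minimizer of $\sum_i \operatorname{dist}^2(x,C_i)$, and $\chi$ is the set of these minimizers. Spingarn's method [14] starts from any $x_0,y_{01},\dots,y_{0n}\in R^d$ with $\sum_i y_{0i}=0$ and repeats

$$\begin{aligned}
x'_{ki}&=\operatorname{proj}_{C_i}(x_k+y_{ki}), & y'_{ki}&=x_k+y_{ki}-x'_{ki},\\
x_{k+1}&=\tfrac1n\textstyle\sum_j x'_{kj}, & y_{k+1,i}&=y'_{ki}-\tfrac1n\textstyle\sum_j y'_{kj}.
\end{aligned} \tag{0.2}$$

The main result of [15] has two parts. Theorem 1 there says that $x_k$ tends to a point of $\chi$, and describes the behavior of the other three sequences. Theorem 2 says that $\operatorname{dist}(x_k,\chi)\le c\mu^k$ with $\mu<1$. We prove both in full, under the same numbers. The argument also bounds the distance from $x_k$ to its limit, with a ratio $\mu$ that depends only on $u_1,\dots,u_n$.

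Spingarn's proof takes fifteen lemmas. He excludes multiple cluster points by examining two that are farthest apart. For the rate, he derives an error bound from a theorem of Walkup and Wets [16] and applies an extension of a result of Luque [11]. That error bound can also be obtained by quoting Robinson's theorem on polyhedral multifunctions [12]. Bauschke, Dao and Moursi [3] gave a short proof that $x_k$ converges, valid for closed convex sets that admit a least-square solution (see also [4]). It relies on the analysis of the Douglas–Rachford method in [2] and yields no rate.

The closest earlier work, and the shortest route to both theorems that we know from the literature, is that of Lins [9] on nonexpansive piecewise affine maps. Along that route one

1. takes an invariant half-line, which exists by a theorem of Kohlberg [6];
2. shows by a separation argument that the drift along it can eventually be removed [9, Lemma 4.5];
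3. obtains convergence from Krasnoselskii's theorem [7];
4. passes to a homogeneous map at the limit, and proves that some power of it contracts the set of points attracted to the limit, by showing this set closed and using a finite cover [9, Theorem 4.2].

The limit must then still be identified as a least-square solution. Drift removal also appears in the study of the primal-dual hybrid gradient method by Applegate, Díaz, Lu and Lubin [1], recently sharpened by Liu, Lu and Ge [10]. Passage to a homogeneous map at a fixed point was already used by Lawrence and Spingarn [8].

We borrow drift removal, homogeneity and compactness from these works, which treat more general problems than ours. The simplification comes from localizing at a *cluster point*, before convergence is known. One identity for half-space projections, (2.2) below, then replaces steps 2 and 3 and supplies the homogeneous map. The constant term in the resulting recursion must vanish, and this is exactly the least-square condition on the limit. The rest of step 4 becomes a single maximum, which gives a contraction at every late step.

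Notation is fixed in §I, Theorem 1 is proved in §II, and Theorem 2 in §III. Lemmas 1–3 are in substance Spingarn's, and are proved again here.

## I. Background

Let $H=(R^d)^n$, and put $\hat x=(x,\dots,x)$ for $x\in R^d$. The subspaces

$$A=\{\hat x: x\in R^d\},\qquad B=\{(y_1,\dots,y_n): \textstyle\sum_i y_i=0\}$$

are orthogonal complements. We write $z=z_A+z_B$ for the corresponding decomposition of $z\in H$.

Two textbook facts will be used.

- A linear image of a polyhedral convex set is polyhedral, hence closed [13, Theorem 19.3].
- The projection $\pi_D$ onto a nonempty closed convex set $D$ satisfies $\langle \pi_Dz-\pi_Dz',\,(z-\pi_Dz)-(z'-\pi_Dz')\rangle\ge0$. It acts componentwise if $D$ is a product, and is positively homogeneous if $D$ is a cone.

For such a set $D\subset H$, define

$$P_D(z)=(\pi_Dz)_A+(z-\pi_Dz)_B. \tag{1.1}$$

**Lemma 1.** *For all $z,z'\in H$,*

$$|P_Dz-P_Dz'|^2+|(z-z')-(P_Dz-P_Dz')|^2\le|z-z'|^2. \tag{1.2}$$

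*Proof.* Put $p=\pi_Dz-\pi_Dz'$ and $q=z-z'-p$, so that $\langle p,q\rangle\ge0$. The left side is $|p_A+q_B|^2+|p_B+q_A|^2=|p|^2+|q|^2\le|p+q|^2$. □

If $D$ is a cone, then $P_D$ is positively homogeneous and $P_D(0)=0$, so $|P_Dh|\le|h|$ for all $h$.

Let $\hat C=C_1\times\dots\times C_n$, and abbreviate $\pi=\pi_{\hat C}$ and $P=P_{\hat C}$. Collect the vectors $y_{ki}$, $x'_{ki}$, $y'_{ki}$ into elements $\hat y_k,\hat x'_k,\hat y'_k$ of $H$, and set $z_k=\hat x_k+\hat y_k$. Since $\hat y_k\in B$, the method (0.2) reads

$$z_{k+1}=P(z_k),\qquad \hat x_k=(z_k)_A,\quad \hat y_k=(z_k)_B,\quad \hat x'_k=\pi z_k,\quad \hat y'_k=z_k-\pi z_k. \tag{1.3}$$

## II. Asymptotic Behavior

The set $\{p_B:p\in\hat C\}$ is nonempty, closed and convex, so it has a unique element $v$ of least norm. Following [15], call $p\in\hat C$ *minimally dispersed* if $p_B=v$.

In [15], $v$ is introduced as the element of least norm in the range of the partial inverse $T_A$, namely

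$$\operatorname{range}(T_A)=\{p_B+q_A:\ p\in\hat C,\ q\text{ an outward normal to }\hat C\text{ at }p\}.$$

The two descriptions agree, because $|p_B+q_A|^2=|p_B|^2+|q_A|^2$ and $q=0$ is always allowed.

**Lemma 2.** *If $p$ is minimally dispersed and $p_A=\hat x$, then $x\in\chi$ and $p=\pi\hat x$.*

*Proof.* For all $\xi\in R^d$ and $p'\in\hat C$ we have $|p'-\hat\xi|\ge|p'_B|\ge|v|$, with equality for $\xi=x$ and $p'=p$. Thus $p$ is the point of $\hat C$ nearest to $\hat x$, and $x$ minimizes $\operatorname{dist}^2(\hat\xi,\hat C)=\sum_i\operatorname{dist}^2(\xi,C_i)$. □

In particular, $-v=\hat x-\pi\hat x$ is an outward normal to $\hat C$ at $p$. Hence

$$-v_i=r_iu_i\quad\text{with } r_i\ge0,\qquad i=1,\dots,n. \tag{2.1}$$

**Lemma 3.** *The sequence $w_k=z_k+kv$ is bounded, and $w_{k+1}-w_k\to0$.*

*Proof.* Take a minimally dispersed $p$ and let $a=p_A=p-v$. Since $-v$ is an outward normal at $p$, the point $a-kv=p-(k+1)v$ projects onto $p$. So (1.1) gives $P(a-kv)=a-(k+1)v$. Applying (1.2) to $z_k$ and $a-kv$, we get

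$$|w_{k+1}-a|^2+|w_k-w_{k+1}|^2\le|w_k-a|^2 .$$

Summing over $k$ proves both claims. □

By a *model cone* we mean a product $D=D_1\times\dots\times D_n$ in which each $D_i$ is one of $u_i^\perp$, $R^d$, or $\{\xi:\langle\xi,u_i\rangle\le0\}$. There are $3^n$ model cones, and they do not depend on $b_1,\dots,b_n$.

**Lemma 4.** *For every $w\in H$ there are $p\in\hat C$, a model cone $D$, $\varepsilon>0$ and $k_0$ such that*

$$\pi(w-kv+h)=p+\pi_Dh\qquad\text{whenever } k\ge k_0,\ |h|\le\varepsilon. \tag{2.2}$$

*Proof.* We work one component at a time. By (2.1), the point to be projected onto $C_i$ is $w_i+kr_iu_i+h_i$.

i. Suppose $r_i>0$ or $\langle w_i,u_i\rangle>b_i$. For large $k$ and small $h$ the point lies outside $C_i$, so it is projected onto the boundary hyperplane. That projection is affine and ignores multiples of $u_i$. Take $D_i=u_i^\perp$, and let $p_i$ be the projection of $w_i$ onto the hyperplane.

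ii. Suppose $r_i=0$ and $\langle w_i,u_i\rangle<b_i$. For small $h$ the point lies in $C_i$. Take $D_i=R^d$ and $p_i=w_i$.

iii. Suppose $r_i=0$ and $\langle w_i,u_i\rangle=b_i$. Take $D_i=C_i-w_i$ and $p_i=w_i$. □

**Lemma 5.** *Let $w$ be a cluster point of $(w_k)$, take $p$ and $D$ from Lemma 4, and put $h_k=w_k-w$. Then $p=w_A+v$ and $h_k\to0$. Moreover, for all large $k$,*

$$h_{k+1}=P_D(h_k),\qquad \pi z_k=p+\pi_Dh_k. \tag{2.3}$$

*Proof.* Call $k$ *good* if $k\ge k_0$ and $|h_k|\le\varepsilon$. Since $z_k=w-kv+h_k$, the second equation in (2.3) holds for good $k$ by (2.2). Substituting it into (1.1) gives

$$z_{k+1}=p_A+(w-p)_B-kv+P_D(h_k).$$

Adding $(k+1)v-w$ to both sides, we obtain

$$h_{k+1}=P_D(h_k)+(p_A-w_A)+(v-p_B)\qquad(k\text{ good}). \tag{2.4}$$

Let $k$ run through good indices along which $h_k\to0$. Then $P_D(h_k)\to0$, and $h_{k+1}\to0$ by Lemma 3. So the constant term in (2.4) is zero. Its components in $A$ and $B$ give $p_A=w_A$ and $p_B=v$.

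For every good $k$ we now have $h_{k+1}=P_D(h_k)$. Hence $|h_{k+1}|\le|h_k|$, and $k+1$ is good too. Thus (2.3) holds from some index on, and from that index $|h_k|$ is nonincreasing. As a subsequence tends to zero, $h_k\to0$. □

**Theorem 1.** *For every system (0.1) and every run of (0.2), the limits $x_\infty=\lim x_k$ and $x'_{\infty i}=\lim x'_{ki}$ exist. The point $(x'_{\infty1},\dots,x'_{\infty n})$ is minimally dispersed, $x_\infty$ is a least-square solution, and*

$$x_\infty=\tfrac1n\textstyle\sum_i x'_{\infty i},\qquad x'_{\infty i}=\operatorname{proj}_{C_i}(x_\infty)=x_\infty+v_i.$$

*The dual sequences satisfy $\lim \hat y_k/k=\lim\hat y'_k/k=-v$.*

*Proof.* By Lemma 3 there is a cluster point $w$, to which we apply Lemma 5. Define $x_\infty$ by $\hat x_\infty=w_A$, and put $x'_{\infty i}=p_i$. Since $p\in\hat C$ and $p=\hat x_\infty+v$, the point $p$ is minimally dispersed and $p_A=\hat x_\infty$. Lemma 2 gives $x_\infty\in\chi$ and $p=\pi\hat x_\infty$. By (1.3) and (2.3), for large $k$,

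$$\begin{aligned}
\hat x_k-\hat x_\infty&=(h_k)_A, &\qquad \hat y_k+kv-w_B&=(h_k)_B,\\
\hat x'_k-p&=\pi_Dh_k, & \hat y'_k+kv-(w-p)&=h_k-\pi_Dh_k.
\end{aligned} \tag{2.5}$$

Each right side has norm at most $|h_k|$, which tends to zero. □

## III. Convergence Rate

In view of (2.3) and (2.5), it remains to estimate orbits of $P_D$ that tend to the origin.

**Lemma 6.** *For each closed convex cone $D\subset H$ there is $\mu_D\in(0,1)$ such that $|P_Dh|\le\mu_D|h|$ whenever $P_D^k(h)\to0$.*

*Proof.* Consider the compact set

$$E=\{e\in H:\ |e|=1,\text{ and } |e-f|\ge|f|\text{ for every fixed point } f\text{ of }P_D\}.$$

No $e\in E$ is a fixed point, since $f=e$ would violate the defining inequality. So (1.2) with $z'=0$ gives $|P_De|^2\le1-|e-P_De|^2<1$ on $E$. By compactness, some $\mu_D\in(0,1)$ bounds $|P_De|$ on $E$.

Suppose $h\ne0$ and $P_D^k(h)\to0$, and put $e=h/|h|$. By homogeneity, $P_D^k(e)\to0$. For each fixed point $f$, (1.2) gives $|e-f|\ge|P_D^k(e)-f|\to|f|$. Thus $e\in E$, and $|P_Dh|=|h|\,|P_De|\le\mu_D|h|$. □

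**Theorem 2.** *There is $\mu\in(0,1)$, depending only on $u_1,\dots,u_n$, with the following property. For all $b_1,\dots,b_n$ and every run of (0.2), there is a constant $c>0$, depending on the system and the run, such that*

$$\operatorname{dist}(x_k,\chi)\le|x_k-x_\infty|\le c\mu^k,\qquad k=0,1,2,\dots$$

*The same bound holds for the norms of all four left sides in (2.5).*

*Proof.* Let $\mu$ be the largest of the numbers $\mu_D$ over the $3^n$ model cones. By Lemma 5, for large $k$ the $P_D$-orbit of $h_k$ is $h_k,h_{k+1},\dots$, which tends to zero. Lemma 6 therefore gives $|h_{k+1}|\le\mu|h_k|$ for all large $k$, so $|h_k|=O(\mu^k)$. Now apply (2.5), and enlarge $c$ to cover the finitely many earlier indices. □

## BIBLIOGRAPHY

1. D. Applegate, M. Díaz, H. Lu and M. Lubin, Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming, arXiv:2102.04592.
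2. H. H. Bauschke, P. L. Combettes and D. R. Luke, Finding best approximation pairs relative to two closed convex sets in Hilbert spaces, J. Approx. Theory 127:178–192 (2004).
3. H. H. Bauschke, M. N. Dao and W. M. Moursi, The Douglas–Rachford algorithm in the affine-convex case, arXiv:1505.06408.
4. H. H. Bauschke and W. M. Moursi, On the Douglas–Rachford algorithm, arXiv:1604.04603.
5. Georgia Institute of Technology, project file G-37-614, *The Proximal Point Algorithm in Mathematical Programming* (J. E. Spingarn, NSF grant DMS-8506712), 1985–1988.
6. E. Kohlberg, Invariant half-lines of nonexpansive piecewise-linear transformations, Math. Oper. Res. 5:366–372 (1980).
7. M. A. Krasnoselskii, Two observations about the method of successive approximations, Uspehi Mat. Nauk 10:123–127 (1955).
8. J. Lawrence and J. E. Spingarn, On fixed points of non-expansive piecewise isometric mappings, Proc. London Math. Soc. 55:605–624 (1987). Summarized in [5].
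9. B. Lins, Convergence of iterates in nonlinear Perron–Frobenius theory, arXiv:2207.14098.
10. T. Liu, H. Lu and D. Ge, On finite identification in PDHG for linear programming, arXiv:2612.41255.
11. F. J. Luque, Asymptotic convergence analysis of the proximal point algorithm, SIAM J. Control Optim. 22:277–293 (1984).
12. S. M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Programming Study 14:206–214 (1981).
13. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
14. J. E. Spingarn, Partial inverse of a monotone operator, Appl. Math. Optim. 10:247–265 (1983).
15. J. E. Spingarn, A projection method for least-squares solutions to overdetermined systems of linear inequalities, Linear Algebra Appl. 86:211–236 (1987). Our references are to the September 1985 manuscript contained in [5].
16. D. W. Walkup and R. J.-B. Wets, A Lipschitzian characterization of convex polyhedra, Proc. Amer. Math. Soc. 23:167–173 (1969).
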